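# A SHORT PROOF OF WILKS' THEOREM FOR CROSS-FITTED EMPIRICAL LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Qiu's theorem that the cross-fitted empirical likelihood statistic of a locally robust score has a chi-square limit. The proof regresses the constant 1 on the estimated scores. The residuals supply feasible weights, which bound the likelihood ratio from below. The fitted values bound it from above through the arithmetic-geometric mean inequality, and the two bounds have the same expansion. No convex hull argument is needed, and the Lagrange multiplier is never constructed, bounded or linearized. Qiu's maximum norm condition is not used.

## 1. Introduction

Empirical likelihood (Owen, 1990, 2001) delivers chi-square tests without a parametric model. The calibration can fail when the estimating equations contain an estimated function, and locally robust scores restore it (Bravo et al., 2020). Qiu (n.d.) combined such scores with cross-fitting to obtain a Wilks theorem that needs no Donsker condition and so admits machine learning estimators. This paper gives an elementary proof of that theorem.

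The object to be analyzed is the value of an optimization problem. For $x_1,\dots,x_n\in\mathbb{R}^d$, let

$$R(x_1,\dots,x_n)=\sup\Big\{\prod_{i=1}^n np_i:\ p_i\ge 0,\ \sum_{i=1}^n p_i=1,\ \sum_{i=1}^n p_ix_i=0\Big\}, \tag{1}$$

with $R=0$ if no weights are feasible. The main task in any proof is to show that $-2\log R$ is close to a quadratic form in $\sum_i x_i$.

The standard approach solves (1). One shows that the origin is interior to the convex hull of the $x_i$, represents the optimal weights by a Lagrange multiplier, bounds the multiplier, linearizes its equation, and expands the logarithm. Hjort et al. (2009) assume the hull condition and compare the maximum of the dual criterion with that of a quadratic. Qiu verifies the hypotheses of their theorem in four lemmas. Peng and Schick (2013) turn the standard approach into deterministic inequalities and show that the hull condition follows from the other hypotheses. Their result, combined with the cross-fitting calculation of Chernozhukov et al. (2018), is the most direct earlier route to Qiu's theorem that we know.

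A second approach, from distributionally robust optimization, works with the weights instead of the multiplier (Duchi et al., 2021). Namkoong (2026) uses it to find the local quadratic cost of moving a mean under a general divergence. He applies this to nonsmooth functionals, allowing cross-fitted doubly robust scores. Our argument shares the idea of handling the weights directly.

Our contribution is to reduce the whole optimization step to one finite-sample inequality. Let $u_i$ be the fitted values in the least squares regression of 1 on $x_i$, and let $Q=\sum_i u_i^2$. If every $|u_i|\le 1/2$, then

$$e^{Q}\prod_{i=1}^n(1-u_i)\ \le\ R\ \le\ \prod_{i=1}^n(1+u_i)^{-1}. \tag{2}$$

Each side takes two lines to prove, and each has logarithm close to $-Q/2$ when the $u_i$ are small. Beyond elementary calculus and probability, the full proof uses only the central limit theorem, the law of large numbers and Slutsky's theorem.

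The ingredients of (2) are known separately. The weights behind the left side are those of Euclidean likelihood (Owen, 1991; see also Back and Brown, 1993). The right side is weak duality, evaluated at the usual linear approximation to the multiplier. Certifying an optimal value from one Newton step is a familiar device in convex optimization (Boyd and Vandenberghe, 2004), which Owen (2013) used in computing empirical likelihood. The probabilistic half of our proof condenses arguments of Chernozhukov et al. (2018), Qiu, and Peng and Schick (2013, Section 6), and we claim no novelty for it.

Section 2 states the theorem and compares proofs. Section 3 gives an application, and Section 4 concludes. The two lemmas are in Appendix A and all proofs are in Appendix B.

**Notations.** We write $\|B\|=\sqrt{\operatorname{trace}(B'B)}$ for a vector or matrix $B$, so that $\|xy'\|=\|x\|\|y\|$ for vectors $x,y$. The $L_q(\mathbb{P})$ norm is $\|\cdot\|_{\mathbb{P},q}$, and $\mathbb{I}\{A\}$ is the indicator of $A$. Unless otherwise indicated, $i$ runs over $1,\dots,n$.

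## 2. Main Results

The setting is Qiu's. Let $Z_1,\dots,Z_n$ be iid copies of $Z$, and let $g$ be a known $\mathbb{R}^d$-valued function with

$$\mathbb{E}[g(Z,\theta_0,\eta_0)]=0.$$

The nuisance parameter $\eta_0$ belongs to a convex subset $\mathcal{H}$ of a normed space. Put $\mu(\eta)=\mathbb{E}[g(Z,\theta_0,\eta)]$. We denote its first and second Hadamard derivatives at $\eta$ in direction $h$ by $\mu^{(1)}_\eta[h]$ and $\mu^{(2)}_\eta[h]$. We use them only as the first two derivatives of $t\mapsto\mu(\eta+th)$ at $t=0$.

Fix $K\ge2$. Independently of the data, split $\{1,\dots,n\}$ into folds $I_1,\dots,I_K$ of size $m=n/K$. Let $\hat\eta_k$ be computed from the observations outside $I_k$. The cross-fitted scores and likelihood ratio are

$$\hat g_i=g(Z_i,\theta_0,\hat\eta_k)\quad(i\in I_k),\qquad R_n(\theta_0)=R(\hat g_1,\dots,\hat g_n).$$

We keep Qiu's labels for the conditions. The label (A1) is absent because that condition is not needed.

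**Assumption A.**

(A0) The map $\mu$ is twice continuously Hadamard differentiable on $\mathcal{H}$. The matrix $\Omega=\mathbb{E}[g(Z,\theta_0,\eta_0)g(Z,\theta_0,\eta_0)']$ is finite and nonsingular. There are sets $\mathcal{H}_n\subset\mathcal{H}$ and numbers $\varepsilon_n\to0$ with $\mathbb{P}\{\hat\eta_k\in\mathcal{H}_n\}\ge1-\varepsilon_n$ for every $k$.

(A2) $r_n:=\sup_{\eta\in\mathcal{H}_n}\big\{\mathbb{E}\|g(Z,\theta_0,\eta)-g(Z,\theta_0,\eta_0)\|^2\big\}^{1/2}=o(1)$.

(A3) $a_n:=\sup_{\eta\in\mathcal{H}_n}\big\|\mu^{(1)}_{\eta_0}[\eta-\eta_0]\big\|=o(n^{-1/2})$.

(A4) $b_n:=\sup_{\eta\in\mathcal{H}_n,\,0\le t\le1}\big\|\mu^{(2)}_{\eta_0+t(\eta-\eta_0)}[\eta-\eta_0]\big\|=o(n^{-1/2})$.

**Theorem 1.** *Under Assumption A,*

$$-2\log R_n(\theta_0)\xrightarrow{d}\chi^2_d,$$

*and for every $\alpha\in(0,1)$,*

$$\mathbb{P}\{-2\log R_n(\theta_0)\le\chi^2_{d,1-\alpha}\}\to1-\alpha.$$

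*Remark 1.* This contains Qiu's Theorem 1. (The limit there is printed with $\xrightarrow{p}$, but convergence in distribution is what is meant and proved.) Qiu assumes in addition that $\theta_0$ is the unique solution of the moment condition, and that

$$\text{(A1)}\qquad \sup_{\eta\in\mathcal{H}_n}\max_{i\in I_k}\|g(Z_i,\theta_0,\eta)-g(Z_i,\theta_0,\eta_0)\|=o(1)\quad\text{for every }k.$$

The purpose of (A1) is to place the origin inside the convex hull of the scores. Its redundancy can also be deduced from Peng and Schick (2013, Theorem 6.1). Here the question does not arise, since feasible weights are written down.

*Remark 2.* The table compares the optimization step with Section 5 of Peng and Schick (2013).

| Step | Peng and Schick | This paper |
|---|---|---|
| Feasibility | Tail bound (Lemma 5.1) and a half-space criterion | Normal equations |
| Existence of the multiplier and dual formula | Cited from Owen | Replaced by the arithmetic-geometric mean inequality |
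| Bound on the multiplier | (5.2)–(5.5) | Not needed |
| Linearization of the multiplier | (5.6) | Not needed |
| Expansion of the logarithm | At the implicit multiplier, (5.7) | At the explicit $u_i$ |

The treatment in Namkoong (2026) is more general than ours, covering all local target means and a class of divergences. Restricting to one target and to the logarithm allows the closed form (2). This comparison relies on the outline in his Section 3, and we make no claim of priority over individual steps in his appendix.

*Remark 3.* The short argument loses no accuracy. For $|t|\le1/2$ we have $|\log(1+t)-t+t^2/2-t^3/3|\le t^4/2$. Using this in the last step of the proof of Lemma 1 gives

$$\Big|-2\log R-Q-\tfrac23\sum_i u_i^3\Big|\le\sum_i u_i^4 .$$

These are the quadratic and cubic terms that Shen and Xu (2026) obtain in growing dimension through the multiplier. The remainder bound here is deterministic, and its constant does not depend on $d$.

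## 3. Application

Without (A1), sup norm rates can be replaced by integrated ones. Consider the partially linear model

$$Y=\beta_0'X+h_0(W)+\xi,\qquad\mathbb{E}[\xi\mid X,W]=0,$$

with $X\in\mathbb{R}^d$. Let $\pi_0(W)=\mathbb{E}[X\mid W]$ and $\zeta=X-\pi_0(W)$. We use the score $[Y-\beta_0'X-h(W)][X-\pi(W)]$ with cross-fitted estimators $\hat h_k,\hat\pi_k$.

**Assumption B.**

(1) The errors $\xi$ and $\zeta$ have finite fourth moments, and $\mathbb{E}[\xi^2\zeta\zeta']$ is nonsingular.

(2) For some $\rho_n\to0$ and every $k$, with probability tending to one,

$$\|\hat h_k-h_0\|_{\mathbb{P},4}+\|\hat\pi_k-\pi_0\|_{\mathbb{P},4}\le\rho_n,\qquad \|\hat h_k-h_0\|_{\mathbb{P},2}\,\|\hat\pi_k-\pi_0\|_{\mathbb{P},2}\le\rho_nn^{-1/2}.$$

**Theorem 2.** *Under Assumption B, $-2\log R_n(\beta_0)\xrightarrow{d}\chi^2_d$.*

For this score, Qiu's Theorem 2 requires each estimator to converge at rate $o(n^{-1/4})$ in sup norm. Assumption B(2) is a weaker product condition, of the kind used for Wald inference by Chernozhukov et al. (2018).

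## 4. Concluding Remarks

Wilks' theorem concerns only the value of problem (1), and one least squares regression determines that value accurately enough. Cross-fitting and local robustness enter through two moment bounds. Since (2) is deterministic, the same proof applies to any array of scores, dependent or not, that satisfies the three limits in Lemma 2.

## Appendix A. Lemmas

**Lemma 1.** *Let $x_1,\dots,x_n\in\mathbb{R}^d$, and let $\lambda$ solve the normal equations*

$$\sum_i(1-\lambda'x_i)\,x_i=0. \tag{3}$$

*Put $u_i=\lambda'x_i$, $Q=\sum_iu_i^2$ and $\delta=\max_i|u_i|$. If $\delta\le1/2$, then (2) holds and*

$$|-2\log R(x_1,\dots,x_n)-Q|\le2\delta Q.$$

**Lemma 2.** *Under Assumption A,*

$$U_n:=\frac1{\sqrt n}\sum_i\hat g_i\xrightarrow{d}N(0,\Omega),\qquad V_n:=\frac1n\sum_i\hat g_i\hat g_i'\xrightarrow{p}\Omega,\qquad M_n:=\max_i\frac{\|\hat g_i\|}{\sqrt n}\xrightarrow{p}0.$$

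## Appendix B. Proofs

**Notation.** Write $g_i=g(Z_i,\theta_0,\eta_0)$ and $\Delta_i=\hat g_i-g_i$.

### Theorem 1

*Proof.* By Lemma 2, $V_n$ is invertible with probability tending to one. On that event $\lambda=n^{-1/2}V_n^{-1}U_n$ solves (3) for $x_i=\hat g_i$. Lemma 2 and Slutsky's theorem give

$$Q=U_n'V_n^{-1}U_n\xrightarrow{d}\chi^2_d,\qquad \delta\le\|V_n^{-1}U_n\|\,M_n\xrightarrow{p}0.$$

Hence $-2\log R_n(\theta_0)=Q+o_p(1)$ by Lemma 1, which proves the first claim. The second follows because the $\chi^2_d$ distribution function is continuous. □

### Lemma 1

*Proof.* Multiplying (3) by $\lambda'$ gives $\sum_iu_i=Q$. Also $Q\le n/4$.

*Lower bound.* The weights $p_i=(1-u_i)/(n-Q)$ are positive and sum to one. They satisfy $\sum_ip_ix_i=0$ by (3). Therefore

$$R\ge(1-Q/n)^{-n}\prod_i(1-u_i)\ge e^Q\prod_i(1-u_i).$$

*Upper bound.* Any feasible weights satisfy $\sum_ip_iu_i=\lambda'\sum_ip_ix_i=0$. So the nonnegative numbers $np_i(1+u_i)$ have arithmetic mean one, and their product is at most one. Thus $R\le\prod_i(1+u_i)^{-1}$, and (2) is proved.

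*Expansion.* Since $|\log(1+t)-t+t^2/2|\le|t|^3$ for $|t|\le1/2$, the sums $\sum_i\log(1\pm u_i)$ lie within $\delta Q$ of $\pm Q-Q/2$. The logarithms of both bounds in (2) therefore lie within $\delta Q$ of $-Q/2$, and so does $\log R$. □

### Lemma 2

*Proof.* The three limits hold with $g_i$ in place of $\hat g_i$. The first two are the central limit theorem and the law of large numbers. For the third, given $c>0$,

$$\mathbb{P}\Big\{\max_i\|g_i\|^2>cn\Big\}\le n\,\mathbb{P}\{\|g_1\|^2>cn\}\le c^{-1}\mathbb{E}\big[\|g_1\|^2\,\mathbb{I}\{\|g_1\|^2>cn\}\big]\to0.$$

It remains to pass from $g_i$ to $\hat g_i$. Reset $\hat\eta_k$ to $\eta_0$ whenever $\hat\eta_k\notin\mathcal{H}_n$. This changes the scores with probability at most $K\varepsilon_n\to0$, and $\hat\eta_k$ still depends only on observations outside $I_k$.

*The sum.* For $\eta\in\mathcal{H}_n$, the function $f(t)=\mu(\eta_0+t(\eta-\eta_0))$ on $[0,1]$ satisfies $f(0)=0$, $\|f^{(1)}(0)\|\le a_n$ and $\|f^{(2)}(t)\|\le b_n$. Taylor's theorem, applied to $v'f$ for each unit vector $v$, gives $\|\mu(\eta)\|\le a_n+b_n/2$. This bound also holds at $\eta=\eta_0$.

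Fix $k$, and condition on the partition and the observations outside $I_k$. The $\Delta_i$, $i\in I_k$, are then iid with mean $\mu(\hat\eta_k)$ and mean squared norm at most $r_n^2$. Adding variance and squared mean, and then removing the conditioning, we get

$$\mathbb{E}\Big\|\sum_{i\in I_k}\Delta_i\Big\|^2\le m\,r_n^2+m^2(a_n+b_n/2)^2=o(n).$$

As $K$ is fixed, $n^{-1/2}\sum_i\Delta_i\xrightarrow{p}0$. This gives the limit of $U_n$.

*The second moment and the maximum.* Let $D_n=n^{-1}\sum_i\|\hat g_i\hat g_i'-g_ig_i'\|$. Each summand is at most $\|\Delta_i\|^2+2\|\Delta_i\|\|g_i\|$, and $\mathbb{E}\|\Delta_i\|^2\le r_n^2$. By the Cauchy–Schwarz inequality,

$$\mathbb{E}D_n\le r_n^2+2r_n\sqrt{\operatorname{trace}\Omega}\to0.$$

Thus $D_n\xrightarrow{p}0$. The triangle inequality now gives both remaining limits:

$$\Big\|V_n-\frac1n\sum_ig_ig_i'\Big\|\le D_n,\qquad M_n^2=\max_i\frac{\|\hat g_i\hat g_i'\|}{n}\le\max_i\frac{\|g_i\|^2}{n}+D_n.\qquad\square$$

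### Theorem 2

*Proof.* Parametrize the nuisance by $\eta=(\eta_1,\eta_2)=(h-h_0,\pi-\pi_0)$, so that $\eta_0=0$. Let $\mathcal{H}$ be the $L_4$ space of such functions of $W$, and let $\mathcal{H}_n$ be the set defined by the inequalities in Assumption B(2). The score is $(\xi-\eta_1)(\zeta-\eta_2)$, and $\Omega=\mathbb{E}[\xi^2\zeta\zeta']$ is finite and nonsingular. Hölder's inequality gives

$$r_n\le\rho_n\big(\|\xi\|_{\mathbb{P},4}+\|\zeta\|_{\mathbb{P},4}+\rho_n\big)\to0.$$

By iterated expectations, $\mu(\eta)=\mathbb{E}[\eta_1\eta_2]$. This map is bounded and bilinear, hence smooth. Its first derivative at zero vanishes, and its second derivative in direction $\eta$ is $2\mathbb{E}[\eta_1\eta_2]$ at every point. So $a_n=0$ and $b_n\le2\rho_nn^{-1/2}$, and Theorem 1 applies. □

## References

Back, K. and Brown, D. P. (1993). Implied probabilities in GMM estimators. *Econometrica*, 61(4):971–975.

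Boyd, S. and Vandenberghe, L. (2004). *Convex Optimization*. Cambridge University Press.

Bravo, F., Escanciano, J. C., and Van Keilegom, I. (2020). Two-step semiparametric empirical likelihood inference. *The Annals of Statistics*, 48(1):1–26.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68.

Duchi, J. C., Glynn, P. W., and Namkoong, H. (2021). Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research*, 46(3):946–969.

Hjort, N. L., McKeague, I. W., and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *The Annals of Statistics*, 37(3):1079–1111.

Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

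Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *The Annals of Statistics*, 18(1):90–120.

Owen, A. B. (1991). Empirical likelihood for linear models. *The Annals of Statistics*, 19(4):1725–1747.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC.

Owen, A. B. (2013). Self-concordance for empirical likelihood. *Canadian Journal of Statistics*, 41(3):387–397.

Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. *Bernoulli*, 19(3):954–981.

Qiu, C. (n.d.). Cross-fitted empirical likelihood on high dimensional semiparametric models. Working paper, London School of Economics.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.
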